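# Backpropagating through Chaos: Exact World Models without Exploding Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradients obtained by backpropagating through a model can have variance exponential in the horizon. This is usually attributed to the dynamics, which suggests that every faithful model of a chaotic system must suffer from it. In this paper, we show that it depends on how the model is sampled. For every Gaussian transition model with bounded means and variances, we construct a differentiable simulator that has exactly the same trajectory law under every policy, and whose state sensitivities have a second moment bounded uniformly in time. Neither the dynamics nor the policy needs to be stable. We also determine what such a guarantee costs. We show that (i) memory is necessary, since Markov simulators can need variance exponential in the horizon $H$ even when allowed a constant error, (ii) the bound for exact simulators must in general be exponential in the inverse noise variance, and (iii) a model error of $\delta$ reduces it to $\mathrm{poly}(H)/\delta$, where no architecture can improve the exponent of $\delta$.

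## 1 Introduction

A learned dynamics model is differentiable, so a policy can be trained by differentiating simulated returns. Model-augmented actor-critic (MAAC; Clavera et al., 2020) does this for $H$ steps of a Gaussian model and then calls a critic. Its analysis bounds the sensitivity of the $t$-th state to the policy parameters by an exponential in $t$, and the critic is there to stop this growth. Later work has found the same growth in theory and in experiments (Metz et al., 2021; Zhang et al., 2023).

However, data determine only the law of the next state. A pathwise derivative also depends on how the next state would have changed, with the random seed held fixed, had the actions been different. No experiment reveals this, and the modeler is free to choose it. Writing a sample as a mean plus scaled noise is one choice among many. *Must an accurate model of an unstable system have exploding gradients?*

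The main contribution of this work is a negative answer (Theorem 4.1). Every bounded Gaussian model has an exact simulator for which

$$\sup_{t\ge 0}\ \mathbb E\,\|\nabla_\theta s_t\|^2\le C_*\,\sup\|\partial_\theta\pi_\theta\|^2 .$$

One simulator serves all policies, and it sees only the actions taken so far. The constant does not depend on how strongly the policy reacts to the state. The gradient is the ordinary derivative of a sample path, with no truncation, clipping or likelihood-ratio term.

We complement the construction with lower bounds (Theorems 5.1 and 5.2). They show that no accurate Markov model has this property in general, and they give a trade-off between accuracy and gradient variance that holds for all architectures. The constant $C_*$ is very large when the noise is small, and we prove that it has to be. Our results describe what backpropagation can achieve. We do not claim that these simulators outperform score-function estimators.

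## 2 Related Work

**Model-Based Reinforcement Learning.** Pathwise gradients have been taken through learned models (Heess et al., 2015; Clavera et al., 2020) and physics engines (Xu et al., 2022). Zhang et al. (2023) bound their variance by an exponential in the horizon, and obtain a polynomial bound by forcing the Lipschitz constants of the model and policy to be at most one. Time-uniform bounds on sensitivities are known under contraction-type hypotheses (Assaraf et al., 2015; Flynn, 2016). We make no such hypothesis.

**Architectures for Stable Gradients.** The closest work is that of Ma et al. (2024), who prove a polynomial gradient bound for attention models that are conditioned on actions and have bounded weights. That bound does not say which environments such a model can reproduce. Georgiev et al. (2025) observe that more accurate world models can give worse policies, and Lu & Chen (2026) find that simulator and world-model gradients grow similarly with the horizon. We control accuracy and gradient variance together, from above and from below.

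**Policy Gradient Estimation.** Parmas et al. (2018) traced exploding variance to chaos. They and others reduce it by adding likelihood-ratio terms (Fang & Giles, 2020; Suh et al., 2022; Ni, 2025), so the result is no longer the derivative of a simulated return. It is known that a distribution has many reparameterizations and that the choice matters (Ng & Jordan, 2000; Jankowiak & Obermeyer, 2018). We show that over a trajectory the choice can separate exponential growth from no growth.

**Couplings.** We borrow three tools. The first is the Poisson race, or continuous Gumbel-max trick (Maddison et al., 2014; Li & El Gamal, 2018), whose discrete form was used for MDPs by Oberst & Sontag (2019). It is exact but discontinuous, while its usual relaxations are continuous but inexact (Jang et al., 2017). The second is regeneration by splitting (Nummelin, 1978). The third is reversible pebbling (Bennett, 1989; Chung et al., 2001). One step of our lower bound, that a sampler must move quickly across unlikely regions, is in the spirit of Salmona et al. (2022).

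## 3 Background

### 3.1 Reinforcement Learning

States lie in $\mathbb R^d$ and actions in a Euclidean space. We write $x=(s,a)$, and $p(y\mid x)$ for the transition density. A policy acts by $a_t=\pi_\theta(s_t,\eta_t)$ with i.i.d. noise $\eta_t$. It is $C^1$ in $(\theta,s)$ and satisfies $\|\partial_\theta\pi_\theta\|\le L_\theta$. The initial state does not depend on $\theta$. Matrix norms are operator norms.

**Actor-Critic.** Given a reward $r$, a critic $\hat Q$ and a discount $\gamma<1$, the MAAC objective is

$$J_H(\theta)=\mathbb E\Big[\sum_{t<H}\gamma^t r(s_t,a_t)+\gamma^H\hat Q(s_H,a_H)\Big].$$

We assume that the return is integrable, and that $r$ and $\hat Q$ are $C^1$ with Lipschitz constants $L_r$ and $L_Q$.

**Model-Based RL.** A *bounded Gaussian model* is a density $p(\cdot\mid x)=\mathcal N(\mu(x),\operatorname{diag}\sigma(x)^2)$, where $\mu$ and $\sigma$ are $C^1$ and $L_f$-Lipschitz, and

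$$\|\mu\|\le B,\qquad 0<\sigma_-\le\sigma_i\le\sigma_+ .$$

The constant $L_f$ can be arbitrarily large. More generally, a transition density is *regular* if it is positive, it and its $x$-gradient are continuous in $(x,y)$, and its supremum over any compact set of $x$ is integrable in $y$.

### 3.2 Monte-Carlo Gradient Estimators

A *simulator* consists of a random seed $\xi$, independent of $s_0$ and the policy noise, and maps

$$s_t=F_t(s_0,a_0,\dots,a_{t-1};\xi)$$

that are locally Lipschitz in the actions for almost every seed. This includes recurrent, attention and latent-variable models. A simulator is *Markov* if $s_{t+1}=F(s_t,a_t,\xi_t)$ with i.i.d. $\xi_t$. The standard choice $s_{t+1}=\mu(s_t,a_t)+\sigma(s_t,a_t)\odot\xi_t$ is Markov.

A simulator has *error at most $\delta$ over $H$ steps* if, for every initial state and every policy, the law of $(s_0,a_0,\dots,s_H,a_H)$ is within total variation $\delta$ of its law under $p$. It is *exact* if the error is zero for all $H$.

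With all noise fixed, the closed-loop trajectory is locally Lipschitz in $\theta$. We call $\nabla_\theta s_t$ the *sensitivity*. The pathwise gradient $G_H$ is the derivative of the return inside $J_H$. Sensitivities control $G_H$ by the chain rule. Conversely, each row of $\gamma^t\nabla_\theta s_t$ is a pathwise gradient, for horizon $t$, zero reward and a linear critic.

## 4 Policy Gradient via Non-Markov Pathwise Derivative

We first state the guarantees, and then describe the simulators that achieve them.

### 4.1 Bounded Sensitivity

**Theorem 4.1 (Exact Simulator).** *Every bounded Gaussian model has an exact simulator with the following property. For every policy and every $\theta$, each $s_t$ is almost surely $C^1$ near $\theta$, and*

$$\mathbb E\|\nabla_\theta s_t\|^2\le C_*L_\theta^2\qquad\text{for all }t\ge0 .$$

*The constant depends only on the model. It satisfies $\log C_*=O(\Lambda^2)$, where*

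$$\Lambda=d\log(2\sigma_+/\sigma_-)+B^2/\sigma_-^2+\log(2+B+L_f+\sigma_++1/\sigma_-).$$

*Proof.* See Appendix A.4.

**Corollary 4.1 (Gradient Variance).** *The simulator of Theorem 4.1 has the following properties.*

*(a) If $\|\partial_s\pi_\theta\|\le L_\pi$, then for every $H$ we have $\mathbb E G_H=\nabla J_H$ and*

$$\mathbb E\|G_H\|^2\le V_G:=L_\theta^2\Big(\frac{L_r}{1-\gamma}+L_Q\Big)^2\big(1+(1+L_\pi)\sqrt{C_*}\big)^2 .$$

*(b) If two $C^1$ policies differ by at most $\epsilon$ everywhere, their rollouts from the same initial state and noise satisfy $\mathbb E\|s_t-s_t'\|^2\le C_*\epsilon^2$ for all $t$.*

*Proof.* See Appendix A.5.

Part (b) says that nearby policies produce nearby trajectories at all times, even when the mean dynamics are chaotic. A coupling that keeps two rollouts equal except on an event of probability $O(\epsilon)$ gives only $O(\epsilon)$ here. A derivative with finite variance requires $O(\epsilon^2)$.

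A small model error makes the constant polynomial, and allows non-Gaussian transitions.

**Theorem 4.2 (Approximate Simulator).** *Let $p$ be regular. Suppose that for all $x$ and $Y\sim p(\cdot\mid x)$,*

$$\mathbb E\|Y\|^4\le D^4,\qquad \mathbb E\|\nabla_a\log p(Y\mid x)\|^4\le\mathcal I^2 .$$

*For every $H$ and $\delta\in(0,1]$ there is a simulator with error at most $\delta$ over $H$ steps such that, for every policy and every $\theta$,*

$$\max_{t\le H}\mathbb E\|\nabla_\theta s_t\|^2\le 256\,D^2\,\mathcal I\,L_\theta^2\,H^5/\delta .$$

*Proof.* See Appendix A.6.

### 4.2 Monotonic Improvement

Standard arguments turn Corollary 4.1 into a guarantee in the real environment. Let $p$ be a learned bounded Gaussian model, $p^\star$ the true transition kernel, and $J$ the true infinite-horizon discounted return. Let

$$\epsilon_f^2=\sup_t\ \mathbb E\,\mathrm{KL}\big(p^\star(\cdot\mid s_t,a_t)\,\|\,p(\cdot\mid s_t,a_t)\big),$$

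where the expectation is over real rollouts of the current policy.

**Theorem 4.3 (Monotonic Improvement).** *In the setting of Corollary 4.1(a), let the policy be Gaussian with covariance $\sigma_\pi^2I$. Suppose that $|r|\le r_{\max}$, $|\hat Q|\le r_{\max}/(1-\gamma)$, and $\nabla J$ is $\beta$-Lipschitz. Let $\bar G$ be the average of $N$ independent copies of $G_H$. For $0<\alpha\le1/\beta$,*

$$\mathbb E J(\theta+\alpha\bar G)\ge J(\theta)+\frac\alpha2\Big(\|\nabla J(\theta)\|^2-b_H^2-\frac{V_G}{N}\Big),\qquad b_H=\frac{2r_{\max}L_\theta}{\sigma_\pi(1-\gamma)^2}\big(\epsilon_f+\gamma^H\sqrt{H+1}\big).$$

*Proof.* See Appendix A.7.

Every error term stays bounded as $H\to\infty$, and the influence of the critic vanishes.

### 4.3 Algorithm

Gradients explode when a state that moves with $\theta$ causes later states to move. Our simulator keeps most states locally constant, and makes the future ignore any state that does move. The construction has four parts: racing, fading, pebbling and compensation. Throughout, $\phi$ is a fixed smooth nondecreasing function with $\phi=0$ on $(-\infty,0]$, $\phi=1$ on $[1,\infty)$ and $\phi'\le2$.

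**Racing.** Let $R$ be a regular density, and let $\{(y_i,t_i)\}$ be a unit-rate Poisson process on $\mathbb R^d\times(0,\infty)$. At input $x$, point $i$ arrives at time $t_i/R(y_i\mid x)$. Let $Y$ and $Y'$ be the locations of the first two arrivals, and let $\Delta\ge0$ be the logarithm of the ratio of their times. The *alarm* of width $w$ is

$$v=\phi(2-2\Delta/w).$$

It warns that the winner is about to change.

**Lemma 4.1 (Race).** *Almost surely, $v$ is locally Lipschitz in $x$, and every $x$ has a neighborhood on which either $Y$ is constant or $v\equiv1$. For each fixed $x$, the variables $Y,Y',\Delta$ are independent, with $Y,Y'\sim R(\cdot\mid x)$ and $\Delta\sim\mathrm{Exp}(1)$. In particular, $\mathbb P(v>0)\le w$. Almost surely, $Y$ is constant and $v$ is $C^1$ near that $x$, with*

$$\|\nabla_av\|\le\frac4w\,\mathbf 1\{\Delta<w\}\big(\|\nabla_a\log R(Y\mid x)\|+\|\nabla_a\log R(Y'\mid x)\|\big).\tag{1}$$

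*Proof.* See Appendix A.1.

**Fading.** To hide the jumps of $Y$, we output $(1-g)Y+gZ$, where $g\in[0,1]$ and $Z\sim\nu:=\mathcal N(0,\tfrac12\sigma_-^2I)$ is drawn independently. A step with $g=1$ is *frozen*: its output ignores its input. We write $\mathcal F_g$ for the linear operator taking the density of $Y$ to that of $(1-g)Y+gZ$.

Setting $g=v$ would give continuity. It would also let one moving state drive the next alarm, multiplying the second moment by a factor of order $1/w$ at each step. We therefore let $g$ change at a step only while the next step is frozen and its alarm is ignored.

**Pebbling.** Freezing the next step is subject to the same rule. We could freeze the entire future, starting from its end, and this is how Theorem 4.2 is proved. Such trajectories can be exponentially unlikely under $p$, which obstructs exactness. Bennett's pebbling strategy needs only logarithmically many frozen steps at a time. For $n\ge1$, set

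$$k=\lceil\log_2n\rceil,\qquad \ell=4\cdot3^k .$$

**Lemma 4.2 (Pebbling).** *For each $i\le n$ there is a smooth path $\Gamma^i:[0,1]\to[0,2]^n$ such that:*

1. *$\Gamma^i(0)=0$, $\Gamma^i_i(1)=2$, and $\Gamma^i_j\equiv0$ for $j<i$;*
2. *each coordinate is $\ell$-Lipschitz, and at most $k+1$ coordinates are nonzero at any point;*
3. *if $j<n$ and $0<\Gamma^i_j(u)<2$, then $\Gamma^i_{j+1}(u)=2$.*

*Proof.* See Appendix A.2.

Given alarms $v_1,\dots,v_n$, define recursively

$$\rho_j^-=\sum_{i<j}\Gamma^i_j(u_i),\qquad u_j=v_j\big(1-\phi(\rho_j^--1)\big),\qquad \rho_j=\rho_j^-+\Gamma^j_j(u_j),\qquad \zeta_j=2\phi(\rho_j).\tag{2}$$

The numbers $u_i$ are the memory of the simulator. Step $j$ will be frozen when $\rho_j\ge1$, and its alarm is ignored when $\rho_j^-\ge2$.

**Compensation.** Fading changes the law of the trajectory, and we undo the change in two stages. We first draw correlated labels $\lambda_j$ in advance, so that the fractions $g_j=\phi(\lambda_j+\zeta_j)$ are exactly independent. We then choose $R$ so that an independently faded sample from $R$ has law $p$.

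For $q\in(0,1/8]$, define a probability density $\psi$ and a width $w_n$ by

$$\psi(\lambda)=(1-q)\mathbf 1_{[-1,0]}(\lambda)+qe^{-\lambda}\mathbf 1_{(0,\infty)}(\lambda),\qquad w_n=\min\Big\{\frac{(q/e^2)^{k+1}}{5n},\ \frac1{(2\ell n)^2}\Big\}.$$

Let $\mathcal G_q$ be the law of a variable that equals $1$ with probability $q$, and otherwise equals $\phi(\lambda)$ with $\lambda\sim\psi$.

**Lemma 4.3 (Compensation).**

*(a) Let $\zeta$ be computed by (2) from $n$ independent alarms of width $w_n$. There is a probability density $\chi_n$ on $[-1,\infty)^n$ such that, if $\lambda\sim\chi_n$ is independent of $\zeta$, then $\lambda+\zeta$ has density $\psi^{\otimes n}$.*

*(b) For every bounded Gaussian model there are $q\in(0,1/8]$ and a regular density $R$ such that, for all $x$ and $y$,*

$$\mathbb E_{g\sim\mathcal G_q}\,\mathcal F_gR(\cdot\mid x)=p(\cdot\mid x),\qquad \tfrac12p\le R\le2p,\qquad\|\nabla_x\log R(y\mid x)\|\le C(1+\|y\|^2).$$

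*Both $\log(1/q)$ and $\log C$ are $O(\Lambda)$.*

*Proof.* See Appendix A.3.

---

**Algorithm 1: Exact simulator**

1. Declare each time $t\ge1$ a *restart*, independently with probability $q$. At a restart, output an independent sample $s_t\sim\nu$.
2. The other times form maximal runs, called *blocks*. For each block of length $n$, number its times $1,\dots,n$ and independently draw $\lambda\sim\chi_n$.
3. At time $j$ of the block:
   - Run a fresh race for $R$, with width $w_n$, at the preceding state and action. Obtain $(Y_j,v_j)$.
   - Compute $u_j$ and $\zeta_j$ by (2), and set $g_j=\phi(\lambda_j+\zeta_j)$.
   - Draw $Z_j\sim\nu$ and output $s_j=(1-g_j)Y_j+g_jZ_j$.

---

The seed consists of the restart times, the labels, the Poisson processes and the samples from $\nu$.

## 5 Results

We now address three questions: 1) Could a Markov model achieve the same guarantee? 2) How large must the variance be at a given accuracy? 3) Which assumptions of Theorem 4.1 are needed?

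All lower bounds in Sections 5.1 and 5.2 use one scalar bounded Gaussian model and a constant policy:

$$s_{t+1}\sim\mathcal N\big(2\cos(2\pi(s_t+a_t)),\ \sigma^2\big),\qquad s_0=0,\qquad a_t=\theta\in[0,1],\qquad 0<\sigma\le\tfrac14.\tag{3}$$

For a simulator of this model, let

$$V_H=\max_{t\le H}\int_0^1\mathbb E\,|\partial_\theta s_t|^2\,d\theta .$$

### 5.1 Comparison Against Markov Models

**Theorem 5.1 (Markov Lower Bound).** *Every Markov simulator of (3) with error at most $1/8$ over one step has $V_H\ge4^H$ for all $H\ge1$.*

*Proof.* See Appendix A.8.

Theorem 4.1 gives $\sup_HV_H<\infty$ for the same model, with no error. Memory thus yields an exponential improvement, although the environment is Markov and fully observed. It also follows that any regularizer that stabilizes a Markov model of (3), such as spectral normalization, must introduce an error above $1/8$.

### 5.2 Model Error and Gradient Variance

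**Theorem 5.2 (General Lower Bound).** *There is an absolute constant $c>0$ such that every simulator of (3) with error at most $\delta$ over $H$ steps satisfies*

$$1+V_H\ge c\,\min\Big\{9^H,\ \frac1{H\big(\delta+2He^{-1/(32\sigma^2)}\big)}\Big\}.$$

*This holds even if the simulator is given $\theta$ as an input, provided that its states are locally Lipschitz in $\theta$.*

*Proof.* See Appendix A.9.

Let $V_H^*(\delta)$ be the infimum of $V_H$ over all simulators with error at most $\delta$. In (3) we have $D=O(1)$ and $\mathcal I=O(\sigma^{-2})$. Whenever $\max\{9^{-H},e^{-1/(32\sigma^2)}\}\le\delta\le1$, Theorems 4.2 and 5.2 give

$$\frac{c}{3H^2}\cdot\frac1\delta\ \le\ 1+V_H^*(\delta)\ \le\ \frac{CH^5}{\sigma^2}\cdot\frac1\delta$$

with absolute constants. In particular, when $H$ and $\sigma^{-2}$ are large constant multiples of $\log(1/\delta)$, the optimum is $1/\delta$ up to logarithmic factors. In this range, higher accuracy forces noisier gradients for every architecture.

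Taking $\delta=0$ and $H=\lceil\sigma^{-2}\rceil$ shows that the constant of Theorem 4.1 must be at least $e^{\Omega(\sigma^{-2})}$ as $\sigma\to0$. Our construction gives $e^{O(\sigma^{-4})}$. We have not closed this gap.

### 5.3 Ablations

**Unbounded means.** Take the mean $2s+a$, with $s_0=0$ and $a_t=\theta$. Then $\mathbb Es_t=(2^t-1)\theta$, so every exact simulator has $V_H\ge(2^H-1)^2$.

**Bounded noise.** Replace the noise in (3) by noise supported in $[-\frac14,\frac14]$. In an exact simulator, the residuals of Appendix A.9 are almost surely at most $1/4$ at all rational $\theta$, and hence at all $\theta$. The first case of that proof gives $V_H\ge9^H$. The overlap between transition laws provided by Gaussian tails therefore cannot simply be dropped.

## 6 Conclusion

We have shown that the transition law of a bounded Gaussian model never forces pathwise gradients to grow with the horizon. The growth can be unavoidable for Markov simulators, which supports the use of a terminal critic with such models. Simulators with memory avoid it, at a cost governed by their accuracy and by the noise level. Two questions remain open: the optimal dependence of $C_*$ on the noise, and whether a sequence model can be trained to find a stable simulator of this kind.

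## A Appendix

A dot denotes the derivative in $\theta$, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

### A.1 Proof of Lemma 4.1

Let $x$ range over a compact set. Any two fixed points have bounded arrival times on this set, so the second arrival time is bounded. For each $M$, the number of points that arrive by time $M$ for some such $x$ is Poisson with mean at most $M\int\sup_xR(y\mid x)\,dy<\infty$.

Hence the first two arrivals are determined by finitely many positive $C^1$ functions of $x$. It follows that $\Delta$ is locally Lipschitz, and that $Y$ is locally constant where $\Delta>0$. Near a point with $\Delta=0$ we have $\Delta\le w/2$, so $v\equiv1$.

Now fix $x$. By the Poisson mapping theorem, locations and arrival times form a Poisson process of intensity $R(y\mid x)\,dy\,dT$. The ordered times $T_1<T_2<\cdots$ are therefore a unit-rate process, and their locations are i.i.d. with law $R(\cdot\mid x)$, independently of the times. The ratio $T_1/T_2$ is uniform on $[0,1]$, so $\Delta\sim\mathrm{Exp}(1)$.

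Almost surely $T_1<T_2<T_3$, so the same two points lead near $x$. Then $\nabla\Delta=\nabla\log R(Y\mid x)-\nabla\log R(Y'\mid x)$, and (1) follows from $\phi'\le2$. ∎

### A.2 Proof of Lemma 4.2

Place a permanent pebble on site $n+1$. A move adds or removes a pebble on a site $j$, and is allowed only if site $j+1$ holds a pebble.

We claim that a site at distance at most $2^k$ to the left of a pebble can be pebbled in at most $3^k$ moves, with at most $k+1$ extra pebbles present at once. Only the target and the sites in between are touched, and the sites in between start and end empty.

Distance one takes one move. For a larger distance, choose an intermediate site within $2^{k-1}$ of both ends. Pebble it by induction, pebble the target from it, and then reverse the first sequence of moves. This takes at most $3\cdot3^{k-1}$ moves and $1+k$ pebbles, which proves the claim.

Apply the claim to site $i$, and represent a pebble by the value $2$. Divide $[0,1]$ equally among the moves, and carry out each move using a rescaled copy of $2\phi$ or $2-2\phi$. The resulting path is smooth, has speed at most $4\cdot3^k$, and has the three properties. ∎

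### A.3 Proof of Lemma 4.3

Both parts use the following observation. Let $f$ be a probability density, $\kappa\in[3/4,1]$, and $\mathcal T$ a positive linear operator on $L^1$. Suppose that $\kappa I+\mathcal T$ preserves integrals and that $\mathcal Tf\le f/4$. Set

$$h=\kappa^{-1}\sum_{i\ge0}(-\mathcal T/\kappa)^if.\tag{4}$$

The $i$-th term of the sum is at most $3^{-i}f$ in absolute value. Thus $f/2\le h\le2f$ and $(\kappa I+\mathcal T)h=f$. In particular, $h$ is a probability density.

**(a)** For $z\in[0,2]$ we have $\psi(\lambda-z)\le(e^2/q)\psi(\lambda)$ for all $\lambda$. If $m$ alarms are nonzero, then at most $m$ of the $u_i$ are nonzero. By Lemma 4.2, at most $(k+1)m$ coordinates of $\zeta$ are then nonzero.

Let $f=\psi^{\otimes n}$ and $\kappa=\mathbb P(\zeta=0)$, and define $\mathcal Th(\lambda)=\mathbb E[h(\lambda-\zeta);\ \zeta\ne0]$. Then

$$\mathcal Tf\le f\sum_{m\ge1}\binom nm w_n^m\,(e^2/q)^{(k+1)m}\le(e^{1/5}-1)f\le f/4 .$$

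Integrating gives $\kappa\ge3/4$. The operator $\kappa I+\mathcal T$ is convolution with the law of $\zeta$, so (4) gives the required $\chi_n$.

**(b)** Write $p_x=p(\cdot\mid x)$ and $W(y)=1+\|y\|^2$. We first find $K\ge1$, with $\log K=O(\Lambda)$, such that for all $x$ and $g$,

$$\mathcal F_gp_x\le Kp_x,\qquad\mathcal F_g(Wp_x)\le KWp_x.\tag{5}$$

The case $g=0$ is trivial. For $g>0$, the density $\mathcal F_gp_x$ is Gaussian, with means $(1-g)\mu_i$ and variances $\tau_i^2=(1-g)^2\sigma_i^2+g^2\sigma_-^2/2$. These satisfy

$$\tau_i^2\ge\sigma_-^2/3,\qquad\sigma_i^2-\tau_i^2\ge g\sigma_-^2/2 .$$

In coordinate $i$, the largest ratio of the two densities is

$$\frac{\sigma_i}{\tau_i}\exp\Big(\frac{g^2\mu_i^2}{2(\sigma_i^2-\tau_i^2)}\Big)\le\frac{\sqrt3\,\sigma_+}{\sigma_-}\,e^{\mu_i^2/\sigma_-^2}.$$

Multiplying over $i$ gives the first bound in (5).

For the second bound, note that

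$$\mathcal F_g(Wp_x)(y)=\mathcal F_gp_x(y)\ \mathbb E\big[W(Y)\mid(1-g)Y+gZ=y\big],\qquad Y\sim p_x .$$

Conditionally, $Y_i$ has variance at most $\sigma_+^2$ and mean $\mu_i+\beta_i(y_i-(1-g)\mu_i)$, where $\beta_i=(1-g)\sigma_i^2/\tau_i^2\le\sqrt3\,\sigma_+/\sigma_-$. The conditional expectation is therefore at most $e^{O(\Lambda)}W(y)$. This proves (5).

Set $q=1/(8K)$ and $\kappa=(1-q)^2\ge3/4$. The law $\mathcal G_q$ has mass at least $\kappa$ at zero, so $\mathbb E\mathcal F_g=\kappa I+\mathcal T$, where $\mathcal T$ is a mixture of the operators $\mathcal F_g$ with total weight $1-\kappa\le2q$. By (5),

$$\mathcal Tp_x\le p_x/4,\qquad\mathcal T(Wp_x)\le Wp_x/4 .$$

Define $R(\cdot\mid x)$ by (4) with $f=p_x$. This gives the first two claims.

Differentiating the Gaussian density gives $\|\nabla_xp_x\|\le C_1Wp_x$ with $\log C_1=O(\Lambda)$. Each $\mathcal T^ip_x$ is a mixture of Gaussian densities over a compact set of fade fractions. It is therefore continuous in $(x,y)$, together with its $x$-gradient. Since $\mathcal T$ does not depend on $x$, the gradient of the $i$-th term of the sum in (4) is at most $3^{-i}C_1Wp_x$.

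The series and its gradient thus converge locally uniformly, and $\|\nabla_xR\|\le2C_1Wp_x\le4C_1WR$. Finally, $\sup_xR\le2\sup_xp_x$ is integrable, so $R$ is regular. ∎

### A.4 Proof of Theorem 4.1

We analyze Algorithm 1, with $q$ and $R$ from Lemma 4.3(b).

**Continuity.** Consider step $j$ of a block as a function of its input $x$ and of $u_1,\dots,u_{j-1}$. The quantities in (2) are locally Lipschitz. So is $s_j$ wherever $Y_j$ is locally constant.

By Lemma 4.1, near any other input we have $v_j\equiv1$. In that case $\rho_j\ge1$: either $\rho_j^-\ge1$, or else $u_j=1$ and $\Gamma^j_j(u_j)=2$. Hence $\zeta_j=2$. Since $\lambda_j\ge-1$, we get $g_j=1$ and $s_j=Z_j$.

Every step is thus locally Lipschitz and uses only past actions, so Algorithm 1 is a simulator. At a fixed $\theta$, the input of each race is independent of its Poisson process. By Lemma 4.1 and induction, every quantity is almost surely $C^1$ near $\theta$, and $\dot Y_j=0$.

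**Exactness.** Condition on the restart times and the labels. Given the whole past, $Y_j$ and $v_j$ are independent, and the law of $v_j$ depends only on the block length. The joint law of alarms, states and actions is therefore unchanged if all alarms are drawn independently in advance, and each $Y_j$ is then drawn from $R$ at its input.

In this description, set $g_t=1$ at restarts. The sequence $(g_t)$ is a function of the restart times, labels and alarms. Given these, the state at time $t$ is drawn from $\mathcal F_{g_t}R(\cdot\mid s_{t-1},a_{t-1})$.

By Lemma 4.3(a), given only the restart times, the variables $\lambda_j+\zeta_j$ of all blocks are i.i.d. with density $\psi$. Hence $(g_t)$ is i.i.d. with law $\mathcal G_q$. Averaging over this sequence replaces each transition kernel by $\mathbb E\mathcal F_gR=p$. This holds for every policy and initial state.

**Sensitivity within a block.** Condition again on the restart times and labels. Fix a block of length $n$ and write $w=w_n$. The key property is

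$$\dot s_{j-1}\ne0\ \Longrightarrow\ \dot u_j=0.\tag{6}$$

For $j=1$ the premise is false, because the preceding state is a restart or the initial state. For $j>1$, the premise forces $\dot\zeta_{j-1}\ne0$, and so $0<\rho_{j-1}<1$. Some $i\le j-1$ then has $0<\Gamma^i_{j-1}(u_i)<1$. By Lemma 4.2, $\Gamma^i_j(u_i)=2$, so $\rho_j^-\ge2$. The factor $1-\phi(\rho_j^--1)$ and its derivative both vanish, which proves (6).

If instead $\dot s_{j-1}=0$, then $\dot a_{j-1}=\partial_\theta\pi_\theta$, and so $\|\dot v_j\|\le L_\theta\|\nabla_av_j\|$. Let $U_j=\sum_{i\le j}\|\dot u_i\|$, with $U_0=0$. In both cases, (2) gives

$$U_j\le\big(1+2\ell\,\mathbf 1\{v_j>0\}\big)U_{j-1}+L_\theta\|\nabla_av_j\|,\qquad\|\dot s_j\|\le8\ell\,\|Y_j-Z_j\|\,U_j.\tag{7}$$

Below, $C$ denotes constants of size $e^{O(\Lambda)}$. By (1), Lemma 4.3(b) and the independence in Lemma 4.1,

$$\mathbb E\big[(1+\|Y_j-Z_j\|^2)\|\nabla_av_j\|^2\ \big|\ \text{past}\big]\le C/w,\qquad\mathbb E\big[\|Y_j-Z_j\|^2\ \big|\ \text{past},v_j\big]\le C.\tag{8}$$

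The alarm $v_j$ is independent of $U_{j-1}$, and $2\ell\sqrt w\le1/n$. Therefore

$$\|U_j\|_{L^2}\le(1+1/n)\|U_{j-1}\|_{L^2}+CL_\theta/\sqrt w ,$$

which gives $\|U_j\|_{L^2}\le CnL_\theta/\sqrt w$ for $j\le n$. Substituting the first inequality of (7) into the second and using (8), we obtain

$$\mathbb E\|\dot s_j\|^2\le CL_\theta^2\,\ell^2n^2/w\le CL_\theta^2\,(4n)^A,\qquad A=15+\log_2(1/q).$$

The last step uses $k+1\le\log_2(4n)$ and $\ell\le(4n)^2$.

**Averaging over blocks.** At a restart, $\dot s_t=0$. A given time lies in a block of length $n$ with probability at most $n(1-q)^n$. Hence, for every $t$,

$$\mathbb E\|\dot s_t\|^2\le CL_\theta^2\sum_{n\ge1}(4n)^{A+1}e^{-qn}\le CL_\theta^2\,\frac2q\Big(\frac{8(A+1)}q\Big)^{A+1}.$$

Since $\log(1/q)=O(\Lambda)$, the right side is $e^{O(\Lambda^2)}L_\theta^2$. ∎

### A.5 Proof of Corollary 4.1

**(a)** We have $\|\dot s_t\|+\|\dot a_t\|\le L_\theta+(1+L_\pi)\|\dot s_t\|$. The chain rule and Minkowski's inequality give the second-moment bound.

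For fixed noise, the return is locally Lipschitz in $\theta$, so its increment along a segment is the integral of its derivative. By Fubini's theorem, the increment of $J_H$ is the line integral of $\mathbb EG_H$. Moreover, $G_H$ is almost surely continuous at each $\theta$ and is bounded in $L^2$, so $\mathbb EG_H$ is continuous. Hence $\nabla J_H=\mathbb EG_H$ everywhere.

**(b)** Apply Theorem 4.1 to $\pi_\theta=(1-\theta)\pi+\theta\pi'$, for which $L_\theta=\epsilon$, and use $\|s_t-s_t'\|^2\le\int_0^1\|\dot s_t\|^2\,d\theta$. ∎

### A.6 Proof of Theorem 4.2

Let $w=\delta/H$. At each time $t\le H$, run a fresh race for $p$ at $(s_{t-1},a_{t-1})$, and output

$$s_t=(1-\phi(A_t))\,Y_t,\qquad A_t=H(v_1+\dots+v_t)-H+t .$$

If $v_t=1$, then $A_t\ge1$ and $s_t=0$. As in Appendix A.4, this defines a simulator that is almost surely $C^1$ near any fixed $\theta$.

Until the first nonzero alarm we have $A_t\le0$ and $s_t=Y_t$. The rollout then agrees with the one that always outputs the race winner, which has the exact law. The error is therefore at most $Hw=\delta$.

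If $\dot s_t\ne0$, then $0<A_t<1$. Since $A_i$ increases by at least one per step, $A_i<0$ for all $1\le i<t$. All earlier states thus have zero derivative, and

$$\|\dot s_t\|\le2HL_\theta\sum_{i\le t}\|Y_t\|\,\|\nabla_av_i\| .$$

By (1), each term of the sum has second moment at most $64D^2\mathcal I/w$. For $i<t$ this follows by conditioning on the past. For $i=t$ it follows from the independence of $\Delta$ and the Cauchy–Schwarz inequality. Minkowski's inequality gives $\mathbb E\|\dot s_t\|^2\le256H^4L_\theta^2D^2\mathcal I/w$. ∎

### A.7 Proof of Theorem 4.3

Fix a unit vector $e$, and let $S_t=\sum_{i\le t}\langle e,\nabla_\theta\log\pi_\theta(a_i\mid s_i)\rangle$. Under either $p$ or $p^\star$, this is a martingale with $\mathbb ES_t^2\le(t+1)L_\theta^2/\sigma_\pi^2$. For a bounded function $h$, the derivative of $\mathbb E\,h(s_t,a_t)$ along $e$ is $\mathbb E[hS_t]$.

Let $P$ and $P^\star$ be the two trajectory densities up to time $t$, with respect to a common dominating measure. Then $\|\sqrt P-\sqrt{P^\star}\|_2^2\le\mathrm{KL}(P^\star\|P)\le t\epsilon_f^2$. Factor $P-P^\star=(\sqrt P-\sqrt{P^\star})(\sqrt P+\sqrt{P^\star})$ and apply Cauchy–Schwarz. The two values of $\mathbb E[rS_t]$ then differ by at most $2r_{\max}(t+1)\epsilon_fL_\theta/\sigma_\pi$. Summing with weights $\gamma^t$ gives the first term of $b_H$.

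The rewards from time $H$ onward contribute at most $r_{\max}L_\theta\gamma^H\sqrt{H+1}/(\sigma_\pi(1-\gamma)^2)$, and so does the critic. Hence $\|\nabla J_H-\nabla J\|\le b_H$.

By smoothness and $\alpha\beta\le1$,

$$J(\theta+\alpha\bar G)\ge J(\theta)+\tfrac\alpha2\big(\|\nabla J\|^2-\|\bar G-\nabla J\|^2\big).$$

Take expectations and apply Corollary 4.1(a). ∎

### A.8 Proof of Theorem 5.1

Call a closed subinterval of $[0,1]$ a *crossing at time $t$* if $s_t(\theta)\ge3/2$ at one endpoint and $s_t(\theta)\le-3/2$ at the other.

Across a crossing, the continuous function $s_t(\theta)+\theta$ changes by at least $2$. Taking first hitting points, we find $\theta_1<\theta_2<\theta_3<\theta_4$ at which it takes four consecutive values in $\frac12\mathbb Z$. At these points, the mean in (3) alternates between $2$ and $-2$. Call $\theta_i$ *good* if $s_{t+1}(\theta_i)$ has the sign of this mean and absolute value at least $3/2$. Each of the three intervals $[\theta_i,\theta_{i+1}]$ is a crossing at time $t+1$ if its endpoints are good. At $t=0$, we start in the same way from the points $0,\frac12,1$.

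The points $\theta_i$ and their states are functions of $\xi_0,\dots,\xi_{t-1}$. The error assumption applies to every initial state and action. So, given these seeds, each point fails to be good with probability at most

$$\tfrac18+\mathbb P(\mathcal N(0,1)>2)<\tfrac16 .$$

Each crossing therefore produces at least $3(1-\frac13)=2$ crossings in expectation, with disjoint interiors. The expected number is at least $4/3$ at time $1$, and at least $\frac43\,2^{H-1}$ at time $H$.

Every crossing contributes at least $3$ to $\int_0^1|\dot s_H|\,d\theta$. Thus $\mathbb E\int_0^1|\dot s_H|\,d\theta\ge2^H$, and Cauchy–Schwarz gives $V_H\ge4^H$. ∎

### A.9 Proof of Theorem 5.2

Define the residuals and their maximum by

$$e_t(\theta)=s_t-2\cos(2\pi(s_{t-1}+\theta)),\qquad M(\theta)=\max_{1\le t\le H}|e_t(\theta)| .$$

Under the true law, the residuals are i.i.d. $\mathcal N(0,\sigma^2)$. Hence, for each $\theta$,

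$$\mathbb P(M(\theta)>1/4)\le\delta':=\delta+2He^{-1/(32\sigma^2)} .$$

We may assume that $V_H<\infty$ and $\delta'\le1/2$, since otherwise the claim holds for any $c\le1/2$. Then $M(0)\le1/4$ with probability at least $1/2$, so one of the following two events has probability at least $1/4$.

**Case 1: $M\le1/2$ on all of $[0,1]$.** On this event, every point in the construction of Appendix A.8 is good. There are then $2\cdot3^{H-1}$ crossings at time $H$, so $\int_0^1|\dot s_H|\,d\theta\ge3^H$. This gives $V_H\ge9^H/4$.

**Case 2: $M(0)\le1/4$ and $M>1/2$ somewhere.** The function $M$ is Lipschitz, so on this event $\int_0^1\mathbf 1\{M>1/4\}\,|\dot M|\,d\theta\ge1/4$. Taking expectations and applying Cauchy–Schwarz,

$$\frac1{256}\le\delta'\,\mathbb E\int_0^1\dot M^2\,d\theta\le\delta'\sum_{t=1}^H\mathbb E\int_0^1\dot e_t^{\,2}\,d\theta .$$

Since $|\dot e_t|\le|\dot s_t|+4\pi(|\dot s_{t-1}|+1)$, each term of the sum is at most $392(1+V_H)$. Hence $1+V_H\ge c/(H\delta')$.

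The argument used only the law of the trajectory at each $\theta$ and its Lipschitz dependence on $\theta$. It therefore also applies to simulators that are given $\theta$. ∎
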